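# Straight-Line Sampling on Closed Manifolds: A Sharp Threshold at Carleman's Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsimpos and Marzouk showed that, in Euclidean space, a process moving along straight lines induces a straight flow only if its endpoints are deterministically coupled. They left the case of manifolds open. We study closed manifolds, where their argument is unavailable, and find that the answer depends on the tail of the speed. Consider a torus, a sphere, or any other compact normal homogeneous space. If the speed satisfies Carleman's moment condition, a geodesic process with bounded coupling density cannot change a positive source density by a straight flow. This condition is sharp: on a torus, under any moment bound that violates it, *every* pair of smooth positive densities is joined by such a process. We also rule out straight transport for the standard couplings of Riemannian flow matching on every closed analytic manifold. Finally, on the circle with a uniform source and independent endpoints, only wrapped Cauchy targets can be reached, and those of small concentration are reached.

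## 1 Introduction

Flow-based generative models start from a process $(X_t)_{t\in[0,1]}$ joining a source $\mu_0$ to a target $\mu_1$. They draw samples by integrating the ensemble velocity $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$. When the resulting trajectories have no acceleration, one evaluation of $v$ gives an exact sample.

Tsimpos and Marzouk [TM25] showed that this happens exactly when $\nabla\cdot(\rho_t\Pi_t)=\rho_ta_t$. Here $\rho_t$ is the density, $\Pi_t$ the conditional covariance of the velocity, and $a_t$ the conditional acceleration. For an affine process $a_t=0$, and testing against the position vector gives $\Pi_t=0$. The endpoint coupling must therefore be deterministic.

Among their open directions is the extension to manifolds, where affine paths become geodesics, as in Riemannian flow matching [CL24]. A closed manifold has no position vector, and its metric is itself a positive definite, divergence-free tensor. The literal conclusion fails too: independent uniform points on a torus, joined by shortest paths, give $v\equiv0$ and $\Pi_t\ne0$. That example transports nothing, so the question for sampling is the following.

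> *On a closed manifold, can a geodesic process with a diffuse endpoint coupling induce a straight flow from $\mu_0$ to a different measure $\mu_1$?*

The sequel [TSM26] works in $\mathbb R^d$. It obtains straight flows between independent Gaussian endpoints using accelerated paths, and proves obstructions for separated modes. Korotin and Pammer [KP25] recover a coupling on the real line from its interpolated marginals under exponential moments; see [FM27] for identifiability in higher dimensions. Our continuation in time is in the spirit of their uniqueness theorem. Optimal and minibatch couplings on manifolds are studied in [SF26]. On a closed manifold, however, positive conditional variance alone does not rule out a straight flow.

**Contributions.**

1. *A lower bound on the speed.* On compact normal homogeneous spaces, straight transport by a diffuse geodesic process forces $\sum_n\|\dot X_0\|_{L^n}^{-1}<\infty$. In particular, the speed has no exponential moment.
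2. *Standard couplings on analytic manifolds.* Shortest geodesics with independent, entropic or minibatch couplings give a straight flow only if $v\equiv0$.
3. *Matching examples.* The moment condition is sharp on each of the homogeneous spaces above. On tori it is sharp for every pair of smooth positive densities.
4. *Independent endpoints.* On the circle, a uniform source and exact independence force the transport map to be a Möbius transformation. Nontrivial examples exist.

**Scope and implications.** The results are theoretical and concern exact straightness. The Euclidean obstruction persists for the couplings above, but it no longer follows from the balance law at one time. It comes from the behavior of the process long after $t=1$, and a slightly subexponential tail of long geodesics removes it.

## 2 Main results

### 2.1 Preliminaries

Let $M$ be a closed connected Riemannian manifold of dimension $d\ge1$, and let $dx$ be its volume, normalized to one. A *geodesic process* is
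$$X_t=\exp_{X_0}(tV),$$
where $(X_0,V)$ is a random point of $TM$ with $\mathbb E|V|<\infty$. The geodesics need not be minimizing, and the formula defines $X_t$ for all real $t$. We write $\mu_t$ for the law of $X_t$, $\rho_t$ for its density, and $\|V\|_n=(\mathbb E|V|^n)^{1/n}$.

The flow is *straight* if $v$ has a $C^1$ version on $[0,1]\times M$ with $\partial_tv+\nabla_vv=0$. In that case, with $u=v_0$, the flow maps are the diffeomorphisms
$$\phi_t(x)=\exp_x(tu(x)),\qquad\text{and}\qquad \mu_t=(\phi_t)_\sharp\mu_0\quad(0\le t\le1).\tag{1}$$
The second identity follows from uniqueness for the continuity equation.

We call $M$ *normal homogeneous* if $M=G/K$, with $G$ a compact connected Lie group and the metric induced by a bi-invariant metric on $G$. Examples include flat tori, round spheres, $SO(n)$, Grassmannians, and their products.

### 2.2 Light tails prevent transport

**Assumption 1.** The source density is positive almost everywhere. The process is *diffuse*, meaning that $(X_0,V)$ has a bounded density on $TM$.

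A bounded density for $(X_0,X_1)$ implies diffuseness if the speed is bounded or $M$ is normal homogeneous (Lemma 7).

**Theorem 1.** *Let $M$ be normal homogeneous. Suppose a geodesic process satisfies Assumption 1 and Carleman's condition*
$$\sum_{n\ge1}\frac1{\|V\|_n}=\infty.\tag{2}$$
*If its flow is straight, then $\mu_t=\mu_0$ for all $t\in[0,1]$.*

Condition (2) holds for shortest geodesics, and whenever $\mathbb Ee^{c|V|}<\infty$ for some $c>0$.

All proofs are in Appendix A. Here (2) extends the identity (1) to all real times. A diffuse process forms no caustics and relaxes to an equilibrium density. A straight flow without caustics is almost periodic along almost every trajectory. These behaviors are compatible only if the density starts at equilibrium.

Symmetry is unnecessary when the initial velocity is a gradient.

**Theorem 2.** *Let $M$ and its metric be real analytic. Suppose a geodesic process with bounded speed satisfies Assumption 1. If its flow is straight and $v_0$ is a gradient, then $v\equiv0$.*

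**Corollary 3.** *On such a manifold, let $\mu_0,\mu_1$ have bounded densities, with $\rho_0>0$. Couple them independently, by entropic optimal transport, or by minibatch optimal transport with any finite batch size, for the cost $\frac12\operatorname{dist}^2$. Join the endpoints by shortest geodesics. If $\mu_0\ne\mu_1$, the flow is not straight.*

### 2.3 The threshold is sharp

Fix any positive nondecreasing sequence $(m_n)$ with
$$\sum_{n\ge1}\frac1{m_n}<\infty.\tag{3}$$

**Theorem 4.** *Let $\mu_0,\mu_1$ have smooth positive densities on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. There are constants $c,C>0$ and a geodesic process from $\mu_0$ to $\mu_1$ such that:*

1. *its flow is straight;*
2. *the density of $(X_0,X_1)$ lies between $c$ and $C$, and $\rho_t\Pi_t\succeq cI$;*
3. *$\|V\|_n\le Cm_n$ for every $n$.*

For example, $m_n=n\log^2(n+1)$ gives $\mathbb P(|V|>r)\le\exp(-c'r/\log^2r)$ for large $r$. By Theorem 1, the bound $\|V\|_n\le Cn\log(n+1)$ is impossible when $\mu_0\neq\mu_1$.

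The construction rests on a cancellation in one dimension. Perturbing a line by Cauchy noise, pivoted at time $t_0$, spreads its position on the scale $|t-t_0|$. The Jacobian of a straight flow is also affine in $t$. Two pivots can therefore be weighted so that their combined effect acts on a constant density and vanishes. We truncate the noise and remove the resulting error exactly.

On the other homogeneous spaces we obtain examples near the uniform measure.

**Proposition 5.** *Let $M$ be normal homogeneous and let $u$ be a real-analytic vector field. For every small $\varepsilon>0$, some diffuse geodesic process with uniform source and $\|V\|_n\le Cm_n$ has the straight flow $\exp_x(t\varepsilon u(x))$. If $\operatorname{div}u\not\equiv0$, then $\mu_1\ne\mu_0$.*

### 2.4 Independent endpoints

The coupling in Theorem 4 is comparable to the product coupling. In general it cannot equal the product, however heavy the tails are.

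For $|\zeta|<1$, the *wrapped Cauchy law* with parameter $\zeta$ has density $(1-|\zeta|^2)/|e^{ix}-\zeta|^2$ on $\mathbb T$. It is the image of the uniform law under $z\mapsto(z+\zeta)/(1+\bar\zeta z)$.

**Theorem 6.** *Let $\mu_0$ be uniform on $\mathbb T$. If a geodesic process with independent endpoints has a straight flow, then $\phi_1$ is a Möbius transformation and $\mu_1$ is wrapped Cauchy. Conversely, every wrapped Cauchy law with sufficiently small $|\zeta|$ is reached by such a process with $\|V\|_n\le Cm_n$.*

## 3 Discussion

On compact normal homogeneous spaces, the determinism theorem of [TM25] has the following counterpart: a diffuse geodesic process with straight flow transports nothing. Carleman's condition is the exact limit of this statement among moment bounds. Theorem 4 also gives solutions of the balance law with zero acceleration and uniformly positive stress between arbitrary smooth positive densities on a torus.

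**Limitations.** The obstructions assume diffuseness and do not classify singular couplings. Outside tori, the examples are perturbative. We do not estimate the constants in Theorem 4, and the construction uses a transport map, so it is not a training algorithm.

**Open directions.**

- *Smooth metrics.* Does Theorem 2 hold without analyticity?
- *Arbitrary marginals.* Does Theorem 4 have an analogue on spheres?
- *Independence.* What is the largest admissible $|\zeta|$ in Theorem 6?

**Outlook.** On a closed manifold, an interpolant involves a choice among the geodesics joining two endpoints. Our examples show that this choice can decide whether a diffuse process can transport along a straight flow.

## A Proofs

### A.1 Notation and cited results

Constants may change from line to line, but never depend on the moment order $n$ or the Fourier mode $k$. We use three classical results.

- **Denjoy–Carleman** [Hör, Theorem 1.3.8]. Let $L_n$ be nondecreasing with $\sum1/L_n=\infty$. If $h\in C^\infty(\mathbb R)$ satisfies $|h^{(n)}|\le C^{n+1}L_n^n$ and vanishes on an interval, then $h\equiv0$.
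- **Cutoffs** [Hör, Theorem 1.3.5]. If instead $\sum1/L_n<\infty$, some smooth probability density supported in $[-1,1]$ satisfies such bounds.
- **Velocity averaging** [DL89]. Suppose $\partial_tF+V\cdot\nabla_xF=F_0+\operatorname{div}_VF_1$, with $F,F_0,F_1\in L^2(\mathbb R^{1+2d})$. For $\eta\in C_c^\infty$, the $H^{1/4}(\mathbb R^{1+d})$ norm of $\int F\eta(V)\,dV$ is controlled by these three $L^2$ norms.

When $M=G/K$ is normal homogeneous, we realize it as an orbit of an orthogonal representation of $G$ on $\mathbb R^q$. Its geodesics are
$$\exp_x(tV)=e^{t\xi(x,V)}x.$$
The horizontal lift $\xi(x,V)\in\mathfrak g$ is smooth in $x$, linear in $V$, and has norm $|V|$. It acts on $\mathbb R^q$ as a skew matrix.

For a $C^1$ field $u$, define $\phi_t$ by (1) for all real $t$. Let $J_t(x)$ be the determinant of $d\phi_t(x)$ in a frame parallel along $t\mapsto\phi_t(x)$. It is jointly continuous, smooth in $t$, and $J_0=1$.

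### A.2 Proofs of the obstructions

**Lemma 7.** *Suppose $(X_0,X_1)$ has a bounded density. If the speed is bounded or $M$ is normal homogeneous, the process is diffuse.*

*Proof.* The map $(x,V)\mapsto(x,\exp_xV)$ has bounded Jacobian on sets of bounded speed. In the homogeneous case the bound is global, because the exponential of a bi-invariant metric is $1$-Lipschitz.

By Sard's theorem, the law of $(X_0,V)$ does not charge the critical set. Near a regular point, the mass of a set is at most the coupling mass of its image. This is at most a fixed multiple of the volume of the set. ∎

**Lemma 8 (relaxation).** *For a diffuse process with $\mathbb E|V|^{d+1}<\infty$, we have $\sup_{t\in\mathbb R}\|\rho_t\|_{L^2}<\infty$. Moreover, some $\bar\rho\in L^1(M)$ satisfies*
$$\frac1L\int_0^L\|\rho_t-\bar\rho\|_{L^1}\,dt\longrightarrow0\qquad(L\to\infty).$$

*Proof.* Let $f_t$ be the density of $(X_t,\dot X_t)$. The geodesic flow preserves speed and Liouville measure. Cauchy–Schwarz in each fiber therefore gives
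$$\|\rho_t\|_{L^2}^2\le C\int f_t^2(1+|V|)^{d+1}\le C\|f_0\|_\infty\,\mathbb E(1+|V|)^{d+1}.$$

Truncating the speed changes $\rho_t$ by an amount that is small in $L^1$, uniformly in $t$. So it suffices to prove convergence for compactly supported $f_0$. The limits of the truncations are then Cauchy in $L^1$.

First, $f_t$ converges weakly in $L^2$, as observed in [KT03]. Write $L^2(TM)=L^2(SM)\otimes L^2(r^{d-1}dr)$. By the spectral theorem for the unit-speed flow, a matrix element of the evolution between two product vectors has the form
$$\iint e^{itr\omega}\alpha(r)\,dr\,\sigma(d\omega),$$
with $\alpha\in L^1$ and $\sigma$ a finite complex measure. The Riemann–Lebesgue lemma gives the limit $\sigma(\{0\})\int\alpha$. Product vectors span a dense subspace, so $f_t$ converges weakly, and hence so does $\rho_t$.

In coordinates, the density of $(X_t,\dot X_t)$ solves $\partial_tF+V\cdot\nabla_xF=\operatorname{div}_V(\Gamma(V,V)F)$, where $\Gamma$ denotes the Christoffel symbols. Localize in $(t,x)$ and apply velocity averaging. The translates $(t,x)\mapsto\rho_{s+t}(x)$ are then precompact in $L^2([0,1]\times M)$. They therefore converge strongly as $s\to\infty$. ∎

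**Lemma 9 (no caustics).** *Let $\rho_0>0$ almost everywhere. Suppose $(\phi_t)_\sharp\mu_0$ has a density $\rho_t$ that is bounded in $L^2$ uniformly over $t\in\mathbb R$. Then, for each $t$, we have $J_t\ge0$ and almost every point has exactly one preimage under $\phi_t$. Consequently*
$$(\rho_t\circ\phi_t)J_t=\rho_0\ \text{ a.e.},\qquad\int(h\circ\phi_t)J_t\,dx=\int h\,dx\quad(h\in L^1).\tag{4}$$

*Proof.* Absolute continuity and Sard's theorem give $J_t\ne0$ almost everywhere. The area formula gives $\rho_t\circ\phi_t\ge\rho_0/|J_t|$, so
$$\int\frac{\rho_0^2}{|J_t|}\,dx\le\int(\rho_t\circ\phi_t)\rho_0\,dx=\|\rho_t\|_{L^2}^2.$$
Thus $1/|J_t(x)|$ is locally integrable in $t$ for almost every $x$. A smooth function with locally integrable reciprocal has no zero. For these $x$, therefore, $J_t(x)>0$ at all times. By continuity, $J_t\ge0$ everywhere.

The map $\phi_t$ is homotopic to the identity, so it is onto and $\int J_t\,dx=1$. (Use the orientation cover if necessary.) By the area formula, the mean number of preimages is one. This proves the remaining claims. ∎

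**Proof of Theorem 1.**

*Step 1: continuation.* Let $P$ be a polynomial on $\mathbb R^q$. Its $G$-translates span a finite-dimensional space, so $|\partial_t^nP(X_t)|\le C^{n+1}|V|^n$. Hence
$$h(t)=\mathbb EP(X_t)-\int P(\phi_t)\,d\mu_0$$
satisfies $|h^{(n)}|\le C^{n+1}(1+\|V\|_n)^n$ on $\mathbb R$. It vanishes on $[0,1]$, so (2) and Denjoy–Carleman give $h\equiv0$.

Polynomials are dense in $C(M)$. Thus $\mu_t=(\phi_t)_\sharp\mu_0$ for all real $t$, and Lemmas 8 and 9 apply.

*Step 2: closures of trajectories.* Put $\xi(x)=\xi(x,u(x))$ and write its spectral decomposition as
$$\xi(x)=\sum_{j=1}^r\omega_j(x)S_j(x),\qquad0<\omega_1<\dots<\omega_r.$$
The $S_j$ are commuting skew matrices with eigenvalues in $\{0,\pm i\}$. Let $\Theta(x)$ be the closure of $\{t\omega(x):t\in\mathbb R\}$ in $\mathbb T^r$.

There are only countably many subtori. We can therefore partition $M$ into countably many Borel sets $A$ on which $r$ and $\Theta$ are constant, and on which the $\omega_j$ lie in fixed disjoint compact intervals of $(0,\infty)$. On each $A$ the $S_j$ are Lipschitz, since they are given by fixed contour integrals of the resolvent.

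For $x\in A$ and $\theta\in\Theta$, define
$$\Phi_\theta(x)=\exp\Big(\sum_j\theta_jS_j(x)\Big)x.$$
This point lies in $M$, being a limit of points $\phi_t(x)=\Phi_{t\omega(x)}(x)$.

On $A$, both the supremum and the Lipschitz constant of $\Phi_\theta-\mathrm{id}$ are $O(|\theta|)$. For small $\theta$, it follows that $\Phi_\theta$ pushes $dx|_A$ to a measure at most $C\,dx$. Approximating by continuous functions gives
$$h\circ\Phi_\theta\to h\ \text{ in }L^1(A)\text{ as }\theta\to0,\qquad h\in L^1(M).\tag{5}$$

*Step 3: the Jacobian is almost periodic.* For $w\in T_xM$,
$$e^{-t\xi}\,d\phi_t(x)w=w+\int_0^te^{-s\xi}(\partial_w\xi)e^{s\xi}x\,ds.$$
This endomorphism of $T_xM$ has determinant $J_t(x)$. Its entries are trigonometric polynomials in $t\omega(x)$ plus multiples of $t$. Hence
$$J_t(x)=\sum_{j=0}^dt^j\,p_{j,x}(t\omega(x)),$$
where the $p_{j,x}$ are trigonometric polynomials depending measurably on $x$.

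Suppose some $p_{j,x}$ with $j\ge1$ is not identically zero on $\Theta$. Weyl's equidistribution theorem, applied to the largest such $j$, gives $L^{-1}\int_0^L|J_t(x)|\,dt\to\infty$. But $\int|J_t|\,dx=1$ for all $t$, so by Fatou's lemma this happens only on a null set. Therefore, for almost every $x$,
$$J_t(x)=p_x(t\omega(x)),\qquad p_x:=p_{0,x}\ge0\text{ on }\Theta,\qquad p_x(0)=1.$$

*Step 4: return from equilibrium.* For continuous $h$, (4) gives
$$\int|\rho_0-(h\circ\phi_t)J_t|\,dx=\|\rho_t-h\|_{L^1}.$$
Average over $t\in[0,L]$. Equidistribution, Fatou's lemma and Lemma 8 yield
$$\int_A\int_\Theta|\rho_0(x)-h(\Phi_\theta x)p_x(\theta)|\,d\theta\,dx\le\|\bar\rho-h\|_{L^1}.\tag{6}$$
The same averaging gives $\int_A\int_\Theta|h(\Phi_\theta x)|p_x(\theta)\,d\theta\,dx\le\|h\|_{L^1}$. This last inequality says that the image of $p_x(\theta)\,d\theta\,dx$ is dominated by $dx$, so it extends to all $h\in L^1$.

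We may therefore let $h\to\bar\rho$ in (6), obtaining
$$\rho_0(x)=\bar\rho(\Phi_\theta x)\,p_x(\theta)\quad\text{for almost every }(x,\theta)\in A\times\Theta.$$
Let $\theta\to0$ along values for which this holds for almost every $x$. By (5), $\rho_0=\bar\rho$ on $A$, and hence on $M$.

Finally, restart at any $s\in[0,1]$. The density $\rho_s$ is positive almost everywhere, $v_s$ is $C^1$, and $\mu_{s+t}=(\exp(tv_s))_\sharp\mu_s$ for all real $t$. The limit $\bar\rho$ is unchanged. Steps 2–4 give $\rho_s=\bar\rho$. ∎

**Proof of Theorem 2.** For real-analytic $P$, the function $h$ of Step 1 is real analytic on $\mathbb R$. Indeed, the geodesic flow is analytic, and both measures on $TM$ have compact support. Analytic functions are dense in $C(M)$, so (1) again holds for all real $t$. Lemmas 8 and 9 apply.

Write $u=\nabla\psi$, and fix $t>0$ and $y\in M$. Minimize
$$\psi(\gamma(0))+\frac12\int_0^t|\dot\gamma|^2$$
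over paths ending at $y$. A minimizer is a shortest geodesic from some $x$, and the first variation gives $\dot\gamma(0)=\nabla\psi(x)$. Thus every $y$ has a preimage $x$ under $\phi_t$ with $t|u(x)|\le\operatorname{diam}M$.

Almost every $y$ has only one preimage, and preimages of null sets are null. So the inequality holds for almost every $x$, and then everywhere by continuity. Letting $t\to\infty$ gives $u=0$. ∎

**Proof of Corollary 3.** All three couplings have bounded densities. For the entropic coupling this holds because the cost, and hence the potentials, are bounded. For batch size $B$, the density is at most $B\rho_0\otimes\rho_1$.

By Lemma 7 and Theorem 2, it remains to show that $v_0(x)=\mathbb E[\log_xX_1\mid X_0=x]$ is a gradient. Put $\mathsf c=\frac12\operatorname{dist}^2$, so that $\log_xy=-\nabla_x\mathsf c(x,y)$ almost everywhere.

- For the independent coupling, $v_0=-\nabla\int\mathsf c(\cdot,y)\,d\mu_1(y)$.
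- For the entropic coupling $a(x)b(y)e^{-\mathsf c/\varepsilon}\mu_0\otimes\mu_1$, we have $v_0=\varepsilon\nabla\log\int e^{-\mathsf c(\cdot,y)/\varepsilon}b(y)\,d\mu_1(y)$.
- For minibatches, let $\mathcal C=\min_\pi\sum_i\mathsf c(x_i,y_{\pi(i)})$. This function is Lipschitz, and $\nabla_{x_1}\mathcal C=-\log_{x_1}y_{\pi(1)}$ almost everywhere for any optimal $\pi$. Hence $v_0(x)=-\nabla_x\mathbb E[\mathcal C\mid x_1=x]$.

Each potential is Lipschitz and its gradient agrees almost everywhere with a $C^1$ field, so it is $C^2$. ∎

### A.3 Proofs of the constructions

**Tail bounds.** Replacing $m_n$ by $\min(m_n,n^2)$ preserves (3). Define
$$\frac1{\ell_n}=\sum_{R\ge1}\frac1{R^3\,m_{\lceil n/R\rceil}}.$$
Then $\ell_n$ is nondecreasing, $\sum1/\ell_n<\infty$, $cn\le\ell_n\le n^2$, and $\ell_{Rn}\le R^3m_n$.

Call a finite signed measure $\sigma$ on $TM$ *light* if, for some $C$ and some integer $R$,
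$$\int|V|^n\,d|\sigma|\le C^{n+1}\ell_{Rn}^n\qquad(n\ge1).$$
A light probability measure satisfies $\|V\|_n\le C'm_n$. Gaussian tails are light. On tori, lightness is preserved by finite sums, products and convolutions. Since $\ell_n\le n^2$, any fixed extra power of $\ell_{Rn}$ can be absorbed into $C^{n+1}$.

**Currents.** For a measure $\sigma$ on $\mathbb T^d\times\mathbb R^d$ and $k\in\mathbb Z^d$, set
$$r_k(t)=\int e^{-ik\cdot(x+tV)}\,d\sigma,\qquad j_k(t)=\int Ve^{-ik\cdot(x+tV)}\,d\sigma.$$
We call this family the *current* of $\sigma$. It satisfies $r_k'=-ik\cdot j_k$. For a probability measure it lists the Fourier coefficients of $\rho_t$ and $\rho_tv_t$, so it determines the flow.

Let $\mathsf w$ be the uniform probability measure on $\mathbb T^d\times[-\pi,\pi]^d$. It is invariant under the geodesic flow, and its endpoints are independent and uniform.

The next lemma shows that a small multiple of $\mathsf w$ can absorb any small error in the current. Fix a compact interval $I$ and $0<\tau\le\frac12$, and let $I'$ be the closed $\tau$-neighborhood of $I$. Put
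$$N_k=|k|\big(\|r_k\|_{C^2(I')}+\|j_k\|_{C^2(I')}\big),\qquad N(\sigma)=\sum_{k\ne0}N_k.$$

**Lemma 10 (absorption).** *Let $\sigma$ be light, with $r_0=0$ and $j_0=0$, and suppose $N_k$ decays faster than every power of $|k|$. There is a light signed measure $h$ with the same current on $I$ such that*
$$h\ge-C_0N(\sigma)\,\mathsf w,\qquad C_0=C_0(d,I,\tau,(\ell_n)).$$
*The image of $h$ under $(x,V)\mapsto(x,x+V)$ has a bounded density.*

*Proof.* By the cutoff theorem, choose $\chi_k=\chi_{-k}$ equal to one on $I$, supported within distance $\tau/|k|$ of $I$, with $|\chi_k^{(n)}|\le C^{n+1}(|k|\ell_n)^n$.

Write $V=ak/|k|+W$ with $W\perp k$. Let $\mathsf n$ be the standard Gaussian density on $k^\perp$, with $\mathsf n=1$ if $d=1$. Define
$$e_k(V)=\frac{|k|}{2\pi}\,\mathsf n(W)\int\chi_k(t)\big(r_k(t)+W\cdot j_k(t)\big)e^{it|k|a}\,dt,\qquad e(x,V)=\sum_{k\ne0}e^{ik\cdot x}e_k(V).$$
The function $e$ is real. Fourier inversion gives
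$$\int e_k\,e^{-itk\cdot V}dV=\chi_k(t)r_k(t),\qquad\int We_k\,e^{-itk\cdot V}dV=\chi_k(t)j_k^\perp(t).\tag{7}$$
The component of $j_k$ along $k$ is determined by $r_k'$. So $e$ has the required current on $I$, provided the series converges with its moments, which we now check.

Integrating by parts zero times and twice gives
$$|e_k(V)|\le CN_k\,(1+a^2)^{-1}(1+|W|)\,\mathsf n(W).\tag{8}$$
The function multiplying $N_k$ has a bounded integral and bounded sums over translates of $2\pi\mathbb Z^d$, uniformly in $k$.

Lightness of $\sigma$ bounds the $n$th derivatives of $\chi_kr_k$ and $\chi_kj_k$ by $C^{n+1}(|k|\ell_{Rn})^n$, for some $R$. After $n+2$ integrations by parts and an increase of $R$, we get
$$\int|V|^n|e_k|\,dV\le|k|\,C^{n+1}\ell_{Rn}^n.$$
Combine this bound at order $2n$ with (8), using Cauchy–Schwarz:
$$\int|V|^n|e_k|\,dV\le(|k|N_k)^{1/2}\,C^{n+1}\ell_{2Rn}^n.$$
This is summable in $k$. Thus $b(V)=\sum_k(|e_k(V)|+|e_k(-V)|)$ is even and light, and it dominates $|e|$. By (8), its periodization $b^{\rm per}(V)=\sum_{z\in\mathbb Z^d}b(V+2\pi z)$ is at most $CN(\sigma)$. Set
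$$h=\big(e+b-\mathbf 1_{[-\pi,\pi]^d}\,b^{\rm per}\big)\,dx\,dV.$$
The sum of the two added terms is independent of $x$, is even, and has zero periodization. It therefore changes neither the current nor the endpoint image. The lower bound follows from $e+b\ge0$, and the endpoint density is bounded by a multiple of $b^{\rm per}$. ∎

For $s\ge0$, write $I_s=[-s,1+s]$. Given $\mu_0$ and $u$, let $f^*=(\mathrm{id},u)_\sharp\mu_0$ be the law of the deterministic process.

**Lemma 11 (the circle).** *Let $\rho_0>0$ and $u$ be smooth on $\mathbb T$, with $J_t=1+tu'>0$ for $t\in I_{3\tau}$. Some light probability measure $f\ge c\,\mathsf w$, with $c>0$, has the same current as $f^*$ on $I_\tau$. If the data depend smoothly on a parameter in a compact manifold, then $f$ can be chosen measurably, with uniform constants.*

*Proof.* Put $t_0=-3\tau$ and $t_1=1+3\tau$. The Jacobian is affine in time, so on $[t_0,t_1]$,
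$$J_t=a_0|t-t_0|+a_1|t-t_1|,\qquad a_0=\frac{J_{t_1}}{t_1-t_0}>0,\quad a_1=\frac{J_{t_0}}{t_1-t_0}>0.\tag{9}$$

For $0<\varepsilon\le\frac12$, define the finite Gaussian mixture
$$\nu_\varepsilon=\pi^{-1/2}\int_\varepsilon^{1/\varepsilon}\mathcal N(0,2s^2)\,\frac{ds}{s^2}.$$
It is a truncation of the Lévy measure of the Cauchy law. Its symbol is
$$\Psi_\varepsilon(z)=\int(1-\cos zy)\,\nu_\varepsilon(dy)=|z|\big(H(|z|/\varepsilon)-H(\varepsilon|z|)\big),$$
where $H(z)=\pi^{-1/2}\int_0^z(1-e^{-s^2})s^{-2}\,ds$. We have $H(0)=0$ and $H(\infty)=1$. For $j\ge1$, the function $z^jH^{(j)}(z)$ is bounded and vanishes at $0$ and $\infty$.

Define a light signed measure $D_\varepsilon$ by
$$\int F\,dD_\varepsilon=\sum_{i=0}^1\iint a_i(x)\big[F(x-t_iy,\,u(x)+y)-F(x,u(x))\big]\,\nu_\varepsilon(dy)\,dx.$$
It has zero mass and zero mean velocity. Its density coefficients are
$$r_k(t)=-\sum_{i=0}^1\Psi_\varepsilon\big(k(t-t_i)\big)\int a_i(x)e^{-ik\phi_t(x)}\,dx.$$

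On $I_{2\tau}$, the maps $\phi_t$ are smooth diffeomorphisms. The last integrals and their time derivatives therefore decay rapidly in $k$. On the same interval, $\Psi_\varepsilon(k(t-t_i))/|k|$ is bounded in $C^3$, uniformly in $\varepsilon$ and $k\ne0$. For each $k$ it converges in $C^3$ to $|t-t_i|$ as $\varepsilon\to0$. By (9), the limit of $r_k(t)$ is
$$-|k|\int J_t(x)e^{-ik\phi_t(x)}\,dx=-|k|\int e^{-iky}\,dy=0.$$
Since $j_k=ir_k'/k$, dominated convergence gives $N(D_\varepsilon)\to0$, with $I=I_\tau$.

The map $(x,y)\mapsto(x-t_0y,u(x)+y)$ is a diffeomorphism of $\mathbb T\times\mathbb R$, because $\phi_{t_0}$ is a diffeomorphism of $\mathbb T$. Also $\nu_\varepsilon\ge\nu_{1/2}$, which has a continuous positive density. Hence
$$D_\varepsilon\ge c_1\mathsf w-C_\varepsilon f^*,$$
where $c_1>0$ does not depend on $\varepsilon$.

Fix $\varepsilon$ with $C_0N(D_\varepsilon)\le c_1/2$, and apply Lemma 10 to $-D_\varepsilon$ to obtain $h$. Then $D_\varepsilon+h$ has zero current on $I_\tau$, and
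$$f=f^*+\frac{D_\varepsilon+h}{C_\varepsilon}\ge\frac{c_1}{2C_\varepsilon}\,\mathsf w.$$

For a compact smooth family of data, all the estimates are uniform. One choice of $\varepsilon$ and $C_\varepsilon$ then works for the whole family, and the formulas are measurable in the parameter. ∎

**Proof of Theorem 4.**

*Step 1: a triangular straight flow.* For a smooth positive density $\rho$, let $\rho(\cdot\mid x_{<i})$ be its conditional densities, normalized to have mean one on the circle. Define
$$\mathcal R_\rho(x)_i=\int_0^{x_i}\rho(s\mid x_{<i})\,ds,$$
where $ds$ is ordinary length. The Knothe–Rosenblatt map $\mathcal R_{\rho_1}^{-1}\mathcal R_{\rho_0}=\mathrm{id}+u$ sends $\mu_0$ to $\mu_1$.

The field $u$ is smooth and periodic, $u_i$ depends only on $x_1,\dots,x_i$, and $1+\partial_iu_i>0$. Choose $\tau$ so that $1+t\partial_iu_i>0$ for all $i$ and all $t\in I_{3\tau}$. Then $\phi_t=\mathrm{id}+tu$ is a diffeomorphism at those times, and $f^*$ has a straight flow with smooth density and velocity.

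*Step 2: a uniform component.* We show, by induction on $d$, that some light probability measure $f\ge c\,\mathsf w$ has the current of $f^*$ on $I_\tau$. The case $d=1$ is Lemma 11.

Write $x=(z,x_d)$, and let $\hat\mu$ be the marginal of $z$ under $\mu_0$. Triangularity gives
$$f^*=\int\delta_{(z,u_{<d}(z))}\otimes f_z^*\;\hat\mu(dz),$$
where $f_z^*$ is a deterministic process on the circle. Lemma 11 gives replacements $f_z\ge c\,\mathsf w_1$, where the subscript denotes dimension. The induction hypothesis gives a replacement $\hat f\ge c'\mathsf w_{d-1}$ for $(\mathrm{id},u_{<d})_\sharp\hat\mu$. Set
$$f=\int\delta_{(z,u_{<d}(z))}\otimes(f_z-c\,\mathsf w_1)\;\hat\mu(dz)+c\,\hat f\otimes\mathsf w_1.$$
Currents are linear in the measure, and the current of a product is determined by those of its factors. So $f$ has the required current. It is light and dominates $cc'\mathsf w_d$.

*Step 3: a bounded density.* For $0<\delta\le1$, obtain $f^\delta$ from $f$ by adding independent $\mathcal N(0,\delta^2I)$ noises to $x$ and $V$. This measure is light and has a bounded endpoint density. It satisfies $f^\delta\ge c_2\mathsf w$, with $c_2>0$ independent of $\delta$. Its current is
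$$e^{-\delta^2|k|^2(1+t^2)/2}\,\big(r_k,\ j_k-i\delta^2t\,k\,r_k\big).$$

On $I_\tau$, the coefficients $r_k,j_k$ of $f$ are those of $f^*$, so they decay rapidly together with their derivatives. Thus $N(f-f^\delta)\to0$ as $\delta\to0$, with $I=[0,1]$.

For small $\delta$, Lemma 10 applied to $f-f^\delta$ gives a light probability measure
$$f^\delta+h\ge\tfrac12c_2\mathsf w.$$
It has the current of $f^*$ on $[0,1]$ and a bounded endpoint density. Take it as the law of $(X_0,V)$. The component $\frac12c_2\mathsf w$ gives the lower bound on the endpoint density. Since $\mathsf w$ is invariant and has velocity covariance $\frac{\pi^2}3I$, it also gives the lower bound on $\rho_t\Pi_t$. ∎

**Proof of Proposition 5.**

*Step 1: reproducing the current.* Let $\lambda^2$ range over the Laplace eigenvalues of $G$, with $\lambda\ge0$. Their counting function, with multiplicity, grows polynomially. For a function $F$ on $TM$, define $Q_\lambda F(z)$ by projecting $g\mapsto F(gz)$ onto the corresponding eigenspace and evaluating at the identity. The $Q_\lambda$ are mutually orthogonal projections, and they commute with the geodesic flow.

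The density and momentum at time $t$ are determined by the test functions $P(X_t,\dot X_t)$, where $P$ is a polynomial that is affine in its second argument. Each such $P$ is a finite sum of components $Q_\lambda P$ of the same kind.

Suppose $P=Q_\lambda P$ with $\lambda>0$. On the span of its translates, an element $\xi\in\mathfrak g$ acts as a skew-adjoint operator of norm at most $\lambda|\xi|$. So, for $|t|\le1$, the function
$$V\longmapsto P\big(e^{t\xi(x,V)}(x,V)\big)$$
is entire and bounded by $C(1+|V|)e^{\lambda|\operatorname{Im}V|}$. By the Paley–Wiener theorem, its Fourier transform is supported in the ball of radius $\lambda$.

Choose a radial $\kappa$ whose Fourier transform is compactly supported and equals one on the ball of radius $2$, with $|V|^n|\kappa(V)|\le C^{n+1}\ell_n^n$. One may take for $\hat\kappa$ the rotational average of a product of cutoffs. Put
$$F_\lambda(x,V)=\lambda^d\kappa\big(\lambda(V-\varepsilon u(x))\big),\qquad e=\sum_{\lambda>0}Q_\lambda F_\lambda.$$
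Integration in $V$ against $F_\lambda$ evaluates the test function above at $V=\varepsilon u(x)$. Thus $e$ reproduces every component with $\lambda>0$ of the desired density and momentum, and it has no invariant component.

*Step 2: convergence.* The function
$$g\longmapsto F_\lambda(gx,gV)=\lambda^d\kappa\big(\lambda(V-\varepsilon g^{-1}u(gx))\big)$$
extends holomorphically to a fixed complex neighborhood of $G$. There it is bounded by $C\lambda^de^{C\varepsilon\lambda}$. Apply Cauchy's estimates to $\Delta_G^n$, with $n$ a small multiple of $\lambda$. For all small $\varepsilon$ this gives $\|Q_\lambda F_\lambda\|_\infty\le Ce^{-c\lambda}$. Each term also tends to zero uniformly as $\varepsilon\to0$, because $F_\lambda$ is $G$-invariant at $\varepsilon=0$.

Hence the radial envelope $b(V)=\sup\{|e(x',V')|:|V'|=|V|\}$ is bounded and tends to zero uniformly. For $|V|\ge1$ and $\varepsilon\|u\|_\infty\le\frac12$, the argument of $\kappa$ has length at least $\lambda|V|/2$. Summing its decay bound over $\lambda$ gives
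$$b(V)\le C^{n+1}\ell_n^n|V|^{-n}$$
for all large $n$. So $b$ is light, and its mass $\beta$ tends to zero as $\varepsilon\to0$.

*Step 3: positivity.* Let $\bar u$ be the $G$-average of $u$, and let $\mathsf n$ be the standard Gaussian density on each tangent space. Set
$$f=e+b+(1-\beta)\,\mathsf n\Big(V-\frac{\varepsilon\bar u(x)}{1-\beta}\Big).$$
This is a bounded, light probability density. The added terms are invariant, so they affect only the test functions with $\lambda=0$. Those have the form $c+\langle\alpha(x),V\rangle$ with $\alpha$ invariant, and they are constant along geodesics. The choice of mean velocity gives them the correct values.

Thus $f$ induces the required flow. Finally, $J_1=1+\varepsilon\operatorname{div}u+O(\varepsilon^2)$, which proves the last assertion. ∎

**Proof of Theorem 6.**

*Necessity.* For an integer $a\ge1$ and $t=1/(a+1)$, every geodesic on the circle satisfies $(a+1)X_t=aX_0+X_1$ modulo $2\pi$. The same holds for the trajectories of the flow. By (1) and independence,
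$$\int e^{iax}e^{i\phi_1(x)}\,dx=\mathbb Ee^{i(a+1)X_t}=\mathbb Ee^{iaX_0}\,\mathbb Ee^{iX_1}=0.$$
So $e^{i\phi_1}$ extends to a function holomorphic in the unit disc and continuous on its closure. It has modulus one on the boundary and is therefore a finite Blaschke product. Its degree is one, so it is a Möbius transformation.

*Existence.* The map $z\mapsto(z+\zeta)/(1+\bar\zeta z)$ corresponds to $\phi_1=\mathrm{id}+u$ with
$$u(x)=2\arg(1+\zeta e^{-ix}).$$
This field has mean zero and tends to zero in $C^\infty$ as $\zeta\to0$. Apply Lemma 10 to $\sigma=f^*-\mathsf w$, with $I=[0,1]$ and $\tau=\frac12$. Since $N(\sigma)\to0$, the measure $f=\mathsf w+h$ is a light probability measure for small $|\zeta|$. It has the straight flow $x+tu(x)$.

It remains to check independence. Take integers $a\ne0$ and $b$, and put $k=a+b$. If $k=0$, only $\mathsf w$ contributes to $\mathbb Ee^{-i(aX_0+bX_1)}$, and the value is zero. If $k\ne0$, (7) gives
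$$\mathbb Ee^{-i(aX_0+bX_1)}=\chi_k(b/k)\int e^{-i(ax+b\phi_1(x))}\,dx.$$
When $ab\ge0$, the integral vanishes by holomorphy of the Möbius map. When $ab<0$, the point $b/k$ is at distance at least $1/|k|$ from $[0,1]$, so the cutoff vanishes.

Every Fourier coefficient of $(X_0,X_1)$ with $a\ne0$ is therefore zero. This says that $X_0$ is uniform and independent of $X_1$. ∎
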